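# ON NORM CONVERGENCE OF THE RELAXED PROJECTION METHOD FOR THE SFPMOS WITH NONDEGENERATE CONVEX POLYNOMIAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Cui proved that their relaxed projection method for the split feasibility problem with multiple output sets (SFPMOS) converges weakly, and they added an anchor to obtain norm convergence. We show that the unmodified method, with either their fixed or their variable stepsize, converges in norm on a large class of consistent problems. It suffices that each constraint set can be described by finitely many continuous convex polynomial inequalities, and that each functional used by the method is either a distance function or takes a negative value and has a bounded subdifferential. No joint constraint qualification, compactness or closed range condition is needed. Convexity of the polynomials cannot be replaced by convexity of the sets: the fixed stepsize method can fail to converge in norm for one linear equation and one second-order cone. As an application, we extend the von Neumann–Halperin theorem on cyclic projections to intersecting sets defined by finitely many continuous convex polynomial inequalities.

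**Keywords.** Convex polynomial; Multiple output sets; Norm convergence; Relaxed projection; Split feasibility problem.

## 1. Introduction

The split feasibility problem (SFP) of Censor and Elfving [10] asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Its standard solver is Byrne's CQ algorithm [8],
$$x_{n+1}=P_C(x_n-\tau A^*(I-P_Q)Ax_n).$$
For level sets of convex functionals, Yang [23], following Fukushima [11], replaced both projections by projections onto half-spaces.

Reich, Truong and Mai [18] studied the version with multiple output sets; see also Wang [21]. Given real Hilbert spaces $H_0,\dots,H_N$ and bounded linear operators $A_i:H_0\to H_i$, with $A_0=I$, one seeks a point of
$$\Omega=\{x\in H_0: A_ix\in Q_i,\ i=0,\dots,N\}. \tag{1.1}$$
Xue and Cui [22] considered level sets $Q_i=\{q_i\le0\}$ of continuous convex functionals, and the iteration
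$$x_{n+1}=x_n-\tau_n\sum_{i=0}^NA_i^*(I-P_{Q_n^i})A_ix_n, \tag{1.2}$$
where
$$Q_n^i=\{y\in H_i: q_i(A_ix_n)+\langle\zeta_n^i,y-A_ix_n\rangle\le0\},\qquad \zeta_n^i\in\partial q_i(A_ix_n). \tag{1.3}$$
Assume that $\Omega\neq\emptyset$ and that each $\partial q_i$ is bounded on bounded sets. Their main theorem [22, Theorem 3.3] gives weak convergence for a fixed stepsize $0<\tau<2/\sum_i\|A_i\|^2$, and [22, Theorem 4.2] does the same for a stepsize that avoids operator norms. For norm convergence they pass to a Halpern iteration. Other relaxed methods for (1.1) also obtain norm convergence from modified iterations [12, 20].

For arbitrary convex data, (1.2) need not converge in norm. Indeed, it contains the method of averaged projections, for which Bauschke, Matoušková and Reich [4] derived a counterexample from Hundal's construction [15]. The classical sufficient conditions for norm convergence of unmodified projection methods are of two kinds.

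- The first is symmetry. The sets are affine [14], symmetric [1], or quasi-symmetric [5].
- The second is regularity: bounded approximate solutions are close to exact ones. This follows from suitable interior point, uniform convexity or compactness assumptions [2, 9, 13]. For convex polynomial constraints in $\mathbb R^n$ it holds in a quantitative form, with exponents that degenerate as $n\to\infty$ [6].

Neither kind covers an ill-posed linear equation with finitely many linear inequalities. For example, let $H_0$ be infinite-dimensional, $A_1$ compact and injective, and $Q_1=\{0\}$. Let the other sets be half-spaces with the origin on their boundaries. These half-spaces are not quasi-symmetric about the origin. Moreover, $\Omega=\{0\}$, while every orthonormal sequence satisfies all the constraints asymptotically.

We prove that (1.2), with either stepsize of [22], converges in norm on every consistent problem that has the following two properties.

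1. Each $Q_i$ can be described by finitely many continuous convex polynomial inequalities. A larger class of sets is allowed in Section 2.
2. Each $q_i$ is nondegenerate. Under the assumptions of [22], it is enough that $q_i$ is negative somewhere in $H_i$ or is the distance to $Q_i$.

The functionals $q_i$ need not be polynomial or smooth, and the second property involves neither the operators nor the other constraints. We also show that the fixed stepsize theorem fails if one of the sets is allowed to be a second-order cone. Finally, we apply the argument to the relaxed CQ algorithm and to cyclic projections.

Norm convergence will follow from the estimate
$$\|x_m-x_n\|^2\le K\big(\|x_n-z\|^2-\|x_m-z\|^2\big),\qquad n\le m, \tag{1.4}$$
where $z$ is a solution. Estimates of this form are known for certain products of projections onto subspaces; see Sakai [19] and Kirchheim, Kopecká and Müller [17]. We borrow from Bruck [7] and Jones [16] the idea of testing steps against an iterate with a small residual. In their symmetric settings the resulting inner products are negligible. One-sided constraints leave terms that are not, and our main tool, Lemma 3.2, removes these terms one constraint at a time.

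## 2. Preliminaries

All Hilbert spaces are real, $d(y,Q)$ is the distance from $y$ to $Q$, and $\Lambda=\{0,\dots,N\}$. We use standard convex analysis as in [3], in particular the inequality
$$\langle y-P_Qy,\,v-P_Qy\rangle\le0,\qquad v\in Q, \tag{2.1}$$
for a nonempty closed convex set $Q$.

A *continuous polynomial* of degree at most $d$ on a Hilbert space $G$ is a function $y\mapsto\sum_{k=0}^dM_k(y,\dots,y)$, where $M_k$ is a bounded $k$-linear form. A *convex polynomial set* is a set $\{g_1\le0\}\cap\dots\cap\{g_s\le0\}$ in which each $g_j$ is a continuous convex polynomial. Examples are polyhedra, balls, degenerate ellipsoids and paraboloids. So is every closed affine subspace $V$, since $d(\cdot,V)^2$ is a convex quadratic.

**Definition 2.1.** (i) A differentiable convex functional $g:G\to\mathbb R$ is *balanced* if for every $y\in G$ and $R>0$ there is $\theta\in(0,1]$ such that the remainder $p(h)=g(y+h)-g(y)-\langle\nabla g(y),h\rangle$ satisfies
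$$p(\pm\theta h)\le\tfrac{\theta}{2}\,p(h),\qquad\|h\|\le R. \tag{2.2}$$

(ii) A closed convex set $S$ is *quasi-symmetric* about $y\in S$ (cf. [5]) if for every $R>0$ there is $\theta\in(0,1]$ such that $y-\theta h\in S$ whenever $y+h\in S$ and $\|h\|\le R$.

(iii) A set $Q$ is *balanced at* $y\in Q$ if
$$Q=S\cap\{g_1\le0\}\cap\dots\cap\{g_s\le0\}, \tag{2.3}$$
where $s\ge0$, each $g_j$ is balanced, and $S$ is quasi-symmetric about $y$.

By convexity, $\theta$ may always be decreased in (i) and (ii). Hence a finite product of sets, each balanced at a given point, is balanced at the corresponding point. A closed convex set is quasi-symmetric about each of its interior points and each of its centers of symmetry.

**Lemma 2.2.** *A convex functional $g$ is balanced in each of the following cases.*

(i) *$g$ is a continuous polynomial. In this case $\theta$ depends only on its degree.*

(ii) *$g$ is of class $C^2$, and for each bounded set $B$ there is $M\ge1$ with $\nabla^2g(y')\preceq M\nabla^2g(y'')$ for all $y',y''\in B$.*

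*Proof.* (i) The real polynomial $t\mapsto p(th)$ is convex, has degree at most $d$, and has no constant or linear term. Its supremum norm on $[0,1]$ is therefore $p(h)$. By equivalence of norms in finite dimensions, the absolute values of its coefficients sum to at most $M_d\,p(h)$, where $M_d\ge1$ depends only on $d$. Thus $p(\pm\theta h)\le M_d\theta^2p(h)$ for $\theta\le1$, and we take $\theta=1/(2M_d)$.

(ii) The formula $p(h)=\int_0^1(1-t)\langle\nabla^2g(y+th)h,h\rangle\,dt$ gives $p(\pm\theta h)\le M\theta^2p(h)$, where $M$ corresponds to the ball of radius $R$ about $y$. Take $\theta=1/(2M)$. □

In particular, a convex polynomial set is balanced at each of its points. Case (ii) includes finite sums of exponential or logistic losses of continuous affine functionals.

From now on, $q_i:H_i\to\mathbb R$ is continuous and convex, and $Q_i=\{q_i\le0\}$. Our assumptions on (1.1) are as follows.

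**(H1)** There is $z\in\Omega$ such that $Q_i$ is balanced at $A_iz$ for every $i\in\Lambda$.

**(H2)** Each $q_i$ is *nondegenerate*: for every bounded $B\subset H_i$ there is $c\in(0,1]$ such that
$$q_i(y)\ge c\,\|\zeta\|\,d(y,Q_i),\qquad y\in B\setminus Q_i,\quad\zeta\in\partial q_i(y).$$

**Lemma 2.3.** *The functional $q_i$ is nondegenerate if $q_i=d(\cdot,Q_i)$. It is also nondegenerate if $\partial q_i$ is bounded on bounded sets and $q_i(\bar y)<0$ for some $\bar y\in H_i$.*

*Proof.* In the first case $\|\zeta\|\le1$. In the second, let $y\notin Q_i$ and $t=q_i(y)/(q_i(y)-q_i(\bar y))$. By convexity, $y+t(\bar y-y)\in Q_i$. Hence $d(y,Q_i)\le q_i(y)\|y-\bar y\|/|q_i(\bar y)|$, and the bound on $\partial q_i$ gives the claim. □

We write $\mathbf Q=\prod_{i\in\Lambda}Q_i$ and $\mathbf Ax=(A_ix)_{i\in\Lambda}$ in the Hilbert product of the spaces $H_i$. Then
$$\|\mathbf A\|^2=\Big\|\sum_{i=0}^NA_i^*A_i\Big\|\le\sum_{i=0}^N\|A_i\|^2.$$
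Put $r_n^i=(I-P_{Q_n^i})A_ix_n$ and $r_n=(r_n^i)_{i\in\Lambda}$, so that (1.2) reads $x_{n+1}=x_n-\tau_n\mathbf A^*r_n$. We have $Q_i\subset Q_n^i$. If $A_ix_n\notin Q_i$, then $\|r_n^i\|=q_i(A_ix_n)/\|\zeta_n^i\|$. Thus, for a bounded sequence $\{x_n\}$, (H2) yields $c\in(0,1]$ with
$$c\,d(A_ix_n,Q_i)\le\|r_n^i\|,\qquad n\ge0,\quad i\in\Lambda. \tag{2.4}$$

## 3. Fixed Stepsizes

We need three lemmas. The first says that a linear inequality valid on a balanced set is described, up to a constant factor and an error, by finitely many fixed nonnegative functions. It is an approximate analogue of the nonnegative factorization of the slack matrix of a polytope [24].

**Lemma 3.1.** *Let $Q\subset G$ be balanced at $0$, with representation (2.3). Given $R>0$, choose $\theta$ that serves for $S,g_1,\dots,g_s$ at $y=0$ in Definition 2.1. Then the functions*
$$\varphi_j(v)=-g_j(0)-\langle\nabla g_j(0),v\rangle$$
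*are nonnegative on $Q$. If $\langle\nu,\cdot\rangle\le\beta$ on $Q$ and $\eta>0$, there are $t_1,\dots,t_s\ge0$ such that*
$$\Big|\langle\nu,v\rangle+\sum_jt_j\varphi_j(v)\Big|\le\frac12\sum_jt_j\varphi_j(v)+\frac\beta\theta+\eta\qquad(v\in Q,\ \|v\|\le R). \tag{3.1}$$

*Proof.* Let $p_j$ be the remainder of $g_j$ at $0$. On $Q$ we have $\varphi_j=p_j-g_j\ge p_j\ge0$.

Let $\mathcal C$ be the set of pairs $(\nu,\beta)\in G\times\mathbb R$ for which (3.1) holds with $\eta=0$ and some $t_j\ge0$. It is a convex cone containing $(0,1)$. It suffices to show that every pair with $\langle\nu,\cdot\rangle\le\beta$ on $Q$ lies in $\overline{\mathcal C}$. We first exhibit two families in $\mathcal C$. Throughout, $v\in Q$ and $\|v\|\le R$.

Suppose that $\langle\xi,\cdot\rangle\le b$ on $S$. Then $b\ge0$. Since $v,-\theta v\in S$, we get $|\langle\xi,v\rangle|\le b/\theta$, so $(\xi,b)\in\mathcal C$.

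Suppose next that $\langle\xi,\cdot\rangle-b\le g_j$ on $G$. Then $b\ge-g_j(0)\ge0$. Evaluating at $\pm\theta v$ and using (2.2), we obtain
$$\theta\,|\langle\xi-\nabla g_j(0),v\rangle|\le b+g_j(0)+\tfrac\theta2\varphi_j(v).$$
Since $g_j(0)\le0$ and $\theta\le1$, it follows that
$$|\langle\xi,v\rangle+\varphi_j(v)|\le|\langle\xi-\nabla g_j(0),v\rangle|-g_j(0)\le\tfrac12\varphi_j(v)+b/\theta.$$
Again $(\xi,b)\in\mathcal C$.

The inequalities $\langle\xi,u\rangle\le b$ from these two families have exactly $Q$ as their solution set. If $(\nu,\beta)\notin\overline{\mathcal C}$, separation gives $(u,\lambda)$ such that $\langle\xi,u\rangle\le\lambda b$ for all $(\xi,b)\in\mathcal C$ and $\langle\nu,u\rangle>\lambda\beta$. As $(0,1)\in\mathcal C$, we have $\lambda\ge0$. If $\lambda>0$, then $u/\lambda\in Q$. If $\lambda=0$, then $tu\in Q$ for all $t>0$. In both cases $\langle\nu,\cdot\rangle\le\beta$ fails somewhere on $Q$. □

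In the next lemma, it is essential that the constant does not depend on the number of points.

**Lemma 3.2.** *For every integer $s\ge0$ there is $c_s\ge1$ with the following property. Let $u_0,\dots,u_p$ be points of a Hilbert space, and let $\varepsilon_k$, $t_k^j$, $\phi_b^j$ be nonnegative numbers, where $0\le k<p$, $0\le b\le p$ and $1\le j\le s$. Put*
$$E(a,b)=\sum_{k=a}^{b-1}\varepsilon_k,\qquad W_j(a,b)=\phi_b^j\sum_{k=a}^{b-1}t_k^j.$$
*Suppose that, for all $0\le a<b\le p$,*

(a) $\|u_{a+1}-u_a\|^2\le\varepsilon_a$;

(b) $\|u_b-u_a\|^2\le3\sum_jW_j(a,b)+E(a,b)$;

(c) $W_j(a,b)\le\|u_b-u_a\|^2+E(a,b)$ *for every $j$.*

*Then $\|u_p-u_0\|^2\le c_sE(0,p)$.*

*Proof.* We use induction on $s$. By (b), we may take $c_0=1$. For $s\ge1$ define
$$B_0=0,\qquad B_r=c_{s-1}\big(1+192s(B_{r-1}+3)\big)\quad(1\le r\le s),\qquad c_s=16B_s.$$
Suppose that the conclusion fails. After truncating the sequence at a point farthest from $u_0$, we may assume that
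$$\Delta:=\|u_p-u_0\|^2=\max_b\|u_b-u_0\|^2>c_sE(0,p).$$
In particular $E(0,p)<\Delta/16$, and (c) gives
$$W_j(0,b)\le2\Delta\qquad\text{for all }j,b. \tag{3.2}$$

Let $a_0\ge1$ be the least index such that $\|u_b-u_0\|^2\ge\Delta/4$ for all $b\in[a_0,p]$. By minimality and (a), $\|u_{a_0}-u_0\|\le\frac34\sqrt\Delta$. Hence
$$\|u_p-u_{a_0}\|^2\ge\Delta/16. \tag{3.3}$$
By (b), for each $b\in[a_0,p]$ we can choose $j$ with
$$W_j(0,b)\ge\Delta/(16s). \tag{3.4}$$
Call this $j$ the *label* of $b$.

*Claim.* If $a_0\le a\le b\le p$ and at most $r$ different labels occur on $\{a,\dots,b\}$, where $0\le r\le s$, then $\|u_b-u_a\|^2\le B_rE(a,b)$.

We prove the claim by induction on $r$. It is vacuous for $r=0$ and trivial for $a=b$. Let $r\ge1$ and $a<b$, and let $j$ be the label of $b$. Put $b_0=a$, and let $b_1<\dots<b_h=b$ be all the indices in $(a,b]$ with label $j$. Write $E_i=E(b_{i-1},b_i)$.

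The indices strictly between $b_{i-1}$ and $b_i$, if there are any, carry at most $r-1$ labels. Apply the claim for $r-1$ to them, and apply (a) to the first and last steps. The triangle and Cauchy–Schwarz inequalities give
$$\|u_{b_i}-u_{b_{i-1}}\|^2\le(B_{r-1}+2)E_i.$$
If $b_i=b_{i-1}+1$, this follows from (a) alone. By (c), $W_j(b_{i-1},b_i)\le(B_{r-1}+3)E_i$.

Put $T(l)=\sum_{k<l}t_k^j$. For $i\ge1$, (3.4) shows that $T(b_i)>0$ and
$$\frac{T(b_i)-T(b_{i-1})}{T(b_i)}=\frac{W_j(b_{i-1},b_i)}{W_j(0,b_i)}\le\frac{16s(B_{r-1}+3)E_i}{\Delta}\le\frac12. \tag{3.5}$$
If $b_{i-1}\le k<b_i$ and $k<l\le p$, then $T(l)\ge T(b_{i-1})\ge T(b_i)/2$. Hence (3.2) yields
$$t_k^j\phi_l^j\le\frac{4\Delta\,t_k^j}{T(b_i)}=:\varepsilon_k'.$$
Therefore $W_j(a',b')\le\sum_{k=a'}^{b'-1}\varepsilon'_k$ whenever $a\le a'<b'\le b$. Moreover, by (3.5),
$$\sum_{k=a}^{b-1}\varepsilon'_k\le64s(B_{r-1}+3)E(a,b).$$

It follows that $u_a,\dots,u_b$ satisfy (a)–(c) with the index $j$ deleted and with $\varepsilon_k+3\varepsilon'_k$ in place of $\varepsilon_k$. The lemma for $s-1$ now gives $\|u_b-u_a\|^2\le B_rE(a,b)$, which proves the claim.

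For $r=s$, the claim gives $\|u_p-u_{a_0}\|^2\le B_sE(0,p)<\Delta/16$. This contradicts (3.3). □

Together, the two lemmas give a criterion for norm convergence.

**Lemma 3.3.** *Let $L:H\to G$ be a bounded linear operator between Hilbert spaces, let $z\in H$, and let $Q\subset G$ be balanced at $Lz$. Let $x_{k+1}=x_k-L^*\nu_k$ and $\delta_k=\|x_k-z\|^2-\|x_{k+1}-z\|^2$. Suppose that, for some $M>0$ and all $k$,*
$$\sup_{v\in Q}\langle\nu_k,v-Lz\rangle+\|\nu_k\|\,d(Lx_k,Q)\le M\delta_k. \tag{3.6}$$
*Then (1.4) holds for some $K$, and $\{x_k\}$ converges in norm. If $Q$ is defined by $s$ continuous convex polynomials of degree at most $d$, then $K$ depends only on $s$, $d$ and $M$.*

*Proof.* After a translation, $z=0$. The left side of (3.6) is nonnegative, so $\|x_k\|$ is nonincreasing. Put $D_k=d(Lx_k,Q)$ and $v_k=P_QLx_k$. Then $\|v_k\|\le R:=\|L\|\|x_0\|+1$.

Fix $n<m$ and $\eta>0$. Apply Lemma 3.1 to $\nu_k$, with $\beta=\sup_Q\langle\nu_k,\cdot\rangle$, to obtain coefficients $t_{k,j}\ge0$. Set
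$$\omega(k,b)=\sum_jt_{k,j}\varphi_j(v_b)\ge0,\qquad\gamma_k=(1+2M/\theta)\delta_k+2\eta.$$
For any $k$ and $b$,
$$\|x_k-x_b\|^2-\|x_{k+1}-x_b\|^2=\delta_k-2\langle\nu_k,v_b\rangle-2\langle\nu_k,Lx_b-v_b\rangle.$$
If $D_b\le D_k$, the last inner product is at most $\|\nu_k\|D_k$ in absolute value. Thus (3.1) and (3.6) imply
$$\omega(k,b)-\gamma_k\le\|x_k-x_b\|^2-\|x_{k+1}-x_b\|^2\le3\omega(k,b)+\gamma_k\qquad\text{if }D_b\le D_k. \tag{3.7}$$

The sequence $\{D_k\}$ need not be monotone, so we pass to its successive minima. Let $b_0=n$, and let $b_{l+1}$ be the first $k\in(b_l,m]$ with $D_k<D_{b_l}$, as long as there is one. Let $b_p$ be the last index obtained. Define
$$u_l=x_{b_l},\qquad\phi_l^j=\varphi_j(v_{b_l}),\qquad\varepsilon_l=\sum_{k=b_l}^{b_{l+1}-1}\gamma_k,\qquad t_l^j=\sum_{k=b_l}^{b_{l+1}-1}t_{k,j}.$$

For $b_l\le k<b_{l+1}$ we have $D_{b_l}\le D_k$. Summing the left inequality of (3.7) over these $k$, with $b=b_l$, gives condition (a) of Lemma 3.2. In the same way,
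$$\|x_m-x_{b_p}\|^2\le\sum_{k=b_p}^{m-1}\gamma_k.$$
If $l<l'$, then $D_{b_{l'}}\le D_k$ for all $k\in[b_l,b_{l'})$. Summing (3.7) over these $k$, with $b=b_{l'}$, gives conditions (b) and (c). Lemma 3.2 therefore yields
$$\|x_{b_p}-x_n\|^2\le c_s\sum_{k=n}^{b_p-1}\gamma_k.$$

By the triangle and Cauchy–Schwarz inequalities, $\|x_m-x_n\|^2\le(c_s+1)\sum_{k=n}^{m-1}\gamma_k$. Letting $\eta\to0$, we obtain (1.4) with
$$K=(c_s+1)(1+2M/\theta).$$
Since $\{\|x_k\|\}$ converges, $\{x_k\}$ is a Cauchy sequence. The last assertion follows from Lemma 2.2(i). □

We now turn to the fixed stepsize method of [22].

**Algorithm 3.4** ([22, Algorithm 3.2]). Fix $\tau>0$ and $x_0\in H_0$. For $n\ge0$, form the half-spaces (1.3) from any choice of subgradients, and set $x_{n+1}=x_n-\tau\mathbf A^*r_n$.

**Theorem 3.5.** *Assume (H1) and (H2), and let $0<\tau\|\sum_{i=0}^NA_i^*A_i\|<2$. Then every sequence generated by Algorithm 3.4 satisfies (1.4) for some $K$ and converges in norm to a point of $\Omega$.*

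*In particular, this holds when $\Omega\ne\emptyset$, every $Q_i$ is a convex polynomial set, and every $q_i$ is of one of the two types in Lemma 2.3.*

*Proof.* For later use, we consider (1.2) with any positive stepsizes such that
$$\sum_n\tau_n=\infty,\qquad\tau_n\|\mathbf A^*r_n\|^2\le\rho\|r_n\|^2\quad\text{for a fixed }\rho\in(0,2). \tag{3.8}$$
The fixed stepsize satisfies (3.8) with $\rho=\tau\|\mathbf A\|^2$.

Let $z$ be as in (H1), and put $\beta_n=\langle r_n,\mathbf Ax_n-\mathbf Az\rangle$. Since $Q_i\subset Q_n^i$, (2.1) gives
$$0\le\sup_{v\in\mathbf Q}\langle r_n,v-\mathbf Az\rangle\le\beta_n-\|r_n\|^2. \tag{3.9}$$
With $\delta_n$ as in Lemma 3.3, it follows that
$$\delta_n=2\tau_n\beta_n-\tau_n^2\|\mathbf A^*r_n\|^2\ge(2-\rho)\tau_n\beta_n\ge(2-\rho)\tau_n\|r_n\|^2. \tag{3.10}$$
Hence $\{x_n\}$ is bounded, and (2.4) gives $d(\mathbf Ax_n,\mathbf Q)\le\|r_n\|/c$.

Take $L=\mathbf A$, $Q=\mathbf Q$ and $\nu_n=\tau_nr_n$. The left side of (3.6) is at most
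$$\tau_n\Big(\beta_n-\|r_n\|^2+\frac{\|r_n\|^2}{c}\Big)\le\frac{\tau_n\beta_n}{c}\le\frac{\delta_n}{c(2-\rho)}.$$
By Lemma 3.3, (1.4) holds and $x_n\to x^*$ in norm for some $x^*$. Finally, (3.8) and (3.10) imply $\liminf_n\|r_n\|=0$. Thus $d(\mathbf Ax^*,\mathbf Q)=0$, that is, $x^*\in\Omega$. □

For polynomial functionals, a change in the normalization of the step removes the need for (H2).

**Corollary 3.6.** *Let $q_0,\dots,q_N$ be continuous convex polynomials, let $\Omega\ne\emptyset$, and let $0<\tau\|\mathbf A\|^2<2$. Then the iteration*
$$x_{n+1}=x_n-\tau\sum_{i=0}^N\frac{\max\{q_i(A_ix_n),0\}}{1+\|\nabla q_i(A_ix_n)\|^2}\,A_i^*\nabla q_i(A_ix_n)$$
*converges in norm to a point of $\Omega$.*

*Proof.* The proof of Theorem 3.5 does not use $A_0=I$. Apply it to the operators $x\mapsto(A_ix,0)\in H_i\times\mathbb R$ and the polynomials $(y,t)\mapsto q_i(y)-t$. These polynomials take negative values and have gradients that are bounded on bounded sets. Neither $\Omega$ nor $\|\mathbf A\|$ changes, and Algorithm 3.4 becomes the stated iteration. □

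The second-order cone
$$\mathcal L=\{(y,t)\in\ell^2\times\mathbb R:\|y\|\le t\}$$
is convex and is defined by the polynomial inequalities $-t\le0$ and $\|y\|^2-t^2\le0$. The second polynomial is not convex, and this is enough to destroy norm convergence. Our construction uses Hundal's idea [15] of rotating slowly through a sequence of planes.

**Theorem 3.7.** *There is a consistent problem (1.1) with $N=2$, $Q_0=H_0$, $Q_1=\{0\}$, $Q_2=\mathcal L$ and $q_i=d(\cdot,Q_i)$, together with a stepsize $0<\tau<2/\sum_i\|A_i\|^2$ and a starting point, for which Algorithm 3.4 does not converge in norm.*

*Proof.* *Step 1: slowly shrinking cones.* For $k\ge1$, let $a_k=8^{-k}$ and $\alpha_k=(\sum_{i>k}a_i^2)^{1/2}\le a_k$. For $\gamma\ge0$ consider the planar sector
$$Z_k(\gamma)=\{(u,v):\gamma|u|\le a_ku+\alpha_kv\}.$$
These sectors decrease as $\gamma$ increases, and all contain the ray $\{0\}\times[0,\infty)$. Their opening angle is
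$$\pi-\arctan\frac{\gamma-a_k}{\alpha_k}-\arctan\frac{\gamma+a_k}{\alpha_k}.$$
It decreases continuously from $\pi$ to $0$, and it is at most $2\alpha_k/(\gamma-a_k)$ for $\gamma>a_k$. For $0\le l<2^k$, choose $\gamma_{k,l}$ so that the opening is $\pi(1-l2^{-k})$. Then $\gamma_{k,0}=0$ and $\gamma_{k,l}\le a_k(1+2^k)\le2\cdot4^{-k}$.

Let $\Gamma=\{(k,l):k\ge1,\ 1\le l<2^k\}$ and $H_0=\ell^2\times\ell^2(\Gamma)$. We regard $\mathcal L$ as a subset of $\ell^2(\Gamma)\times\mathbb R$. Define bounded operators by
$$(Bw)_{k,l}=(\gamma_{k,l}^2-\gamma_{k,l-1}^2)^{1/2}w_k,\qquad A_2(w,\xi)=(\xi-Bw,\langle a,w\rangle).$$
For $k\ge1$ and $0\le l<2^k$, let $V_{k,l}$ consist of the pairs $(w,\xi)$ such that $w_i=0$ for $i<k$ and $\xi$ vanishes at all indices lexicographically at most $(k,l)$. List these subspaces lexicographically as $V_0\supset V_1\supset\cdots$. Their intersection is $\{0\}$. Put $K_j=V_j\cap A_2^{-1}(\mathcal L)$, which is a closed convex cone.

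Suppose that $V_j=V_{k,l}$ and $w_1=\dots=w_{k-1}=0$. The minimum of $\|\xi-Bw\|$ subject to $(w,\xi)\in V_j$ is $\gamma_{k,l}|w_k|$. So $w$ is the first component of a point of $K_j$ exactly when
$$\Big(w_k,\ \alpha_k^{-1}\sum_{i>k}a_iw_i\Big)\in Z_k(\gamma_{k,l}).$$
In particular, $K_j\ne\{0\}$. The two displayed numbers are the coordinates of $w$ along two orthonormal vectors. Passing to $K_{j+1}$ replaces the sector by a subsector whose opening is smaller by $\pi2^{-k}$; for $l=2^k-1$ this subsector is the ray. Thus a rotation by at most $\pi2^{-k}$ in this plane takes a first component for $K_j$ to a first component for $K_{j+1}$.

Every $(w,\xi)\in K_j$ with $\|w\|\le1$ satisfies $\|\xi\|\le\|Bw\|+\langle a,w\rangle\le3\cdot4^{-k}$. The same bound holds on $K_{j+1}\subset K_j$. Consequently,
$$h_j:=\sup\{d(x,K_{j+1}):x\in K_j,\ \|x\|\le1\}\le\pi2^{-k}+6\cdot4^{-k}\le7\cdot2^{-k}.$$
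Each $k$ accounts for $2^k$ indices $j$, so $\sum_jh_j^2<\infty$. After discarding finitely many subspaces and renumbering, we may assume that $\sum_{j\ge0}h_j^2\le3/4$.

*Step 2: the linear equation.* Fix $\tau>0$ with $\tau(2+\|A_2\|^2)<2$. For a self-adjoint operator $0\preceq D\preceq I$, take $A_1=D^{1/2}$. Algorithm 3.4 then iterates
$$T_D=I-\tau\big(D+A_2^*(I-P_{\mathcal L})A_2\big).$$
This is a gradient step for the convex function $\frac12\langle Dx,x\rangle+\frac12d(A_2x,\mathcal L)^2$, whose gradient is $(1+\|A_2\|^2)$-Lipschitz. By the Baillon–Haddad theorem [3], $T_D$ is nonexpansive. Its fixed point set is $\ker D\cap A_2^{-1}(\mathcal L)$.

Suppose, for a contradiction, that all orbits of all these maps converge in norm. Choose a unit vector $y_0\in K_0$, and set $\sigma_1=1/2$. For $j\ge1$, define recursively
$$D_j=\sum_{i=1}^j\sigma_i(I-P_{V_i}),\qquad y_j=\lim_{n\to\infty}T_{D_j}^ny_{j-1}\in K_j.$$
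Then choose $n_j\ge1$ with $\|T_{D_j}^{n_j}y_{j-1}-y_j\|\le2^{-j-3}$, and put $\sigma_{j+1}=\min\{\sigma_j/2,\,2^{-j-4}/n_j\}$. All these orbits stay in the unit ball.

Let $y=P_{K_j}y_{j-1}$. For every $\lambda>0$ the point $\lambda y$ is fixed by $T_{D_j}$, so $\|y_j-\lambda y\|\le\|y_{j-1}-\lambda y\|$. Squaring and letting $\lambda\to\infty$ gives $\langle y_j,y\rangle\ge\langle y_{j-1},y\rangle=\|y\|^2$. Hence
$$\|y_j\|^2\ge\|y\|^2\ge\|y_{j-1}\|^2-h_{j-1}^2,$$
and so $\|y_j\|\ge1/2$ for all $j$.

Let $D=\lim_jD_j$. Then $0\preceq D\preceq I$, $\ker D=\{0\}$, and $\|D-D_j\|\le2^{-j-3}/n_j$. On the unit ball, $T_D$ and $T_{D_j}$ differ by at most $\|D-D_j\|$. Nonexpansiveness gives $\|T_D^{n_j}y_{j-1}-y_j\|\le2^{-j-2}$, and therefore
$$\|T_D^{n_1+\dots+n_j}y_0-y_j\|\le1/4.$$
The orbit of $y_0$ thus does not converge in norm to $0$, which is the only fixed point of $T_D$. This is a contradiction. □

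## 4. Variable Stepsizes

Lemma 3.3 requires neither bounded stepsizes nor decreasing residuals. It therefore also applies to the variable stepsize of [22], which uses no operator norms.

**Algorithm 4.1** ([22, Algorithm 4.1 and Remark 4.3]). Fix $\rho\in(0,2)$ and $x_0\in H_0$. If $\mathbf A^*r_n=0$, stop and regard the sequence as constant from then on. Otherwise set
$$x_{n+1}=x_n-\tau_n\mathbf A^*r_n,\qquad\tau_n=\rho\,\frac{\|r_n\|^2}{\|\mathbf A^*r_n\|^2}.$$

**Theorem 4.2.** *Assume (H1) and (H2). Then every sequence generated by Algorithm 4.1 satisfies (1.4) for some $K$ and converges in norm to a point of $\Omega$.*

*Proof.* If $\mathbf A^*r_n=0$, then $\beta_n=0$, and (3.9) gives $r_n=0$. Thus $x_n\in\Omega$, and the constant continuation is (1.2) with stepsize $1$. At every other index, $\tau_n\ge\rho/\|\mathbf A\|^2$ and $\tau_n\|\mathbf A^*r_n\|^2=\rho\|r_n\|^2$. Hence (3.8) holds, and the proof of Theorem 3.5 applies. □

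**Remark 4.3.** The limits in Theorems 3.5 and 4.2 need not be the solution nearest to $x_0$. An anchor remains useful when that particular solution is wanted, or when (H1) or (H2) fails.

## 5. An application

We conclude with two classical methods. The first is
$$x_{n+1}=P_{Q_n^0}\Big(x_n-\tau\sum_{i=1}^NA_i^*r_n^i\Big). \tag{5.1}$$
For $N=1$ this is Yang's relaxed CQ algorithm for the SFP [23]. If all the $q_i$ are distance functions and $P_{Q_n^0}$ is replaced by $P_{Q_0}$, it is the method of [18], which for $N=1$ is Byrne's CQ algorithm.

**Corollary 5.1.** *Assume (H1) and (H2), and let $\tau>0$ satisfy $\tau\|\sum_{i=1}^NA_i^*A_i\|<2$. Then (5.1) converges in norm to a point of $\Omega$. The same holds with $P_{Q_0}$ in place of $P_{Q_n^0}$.*

*Proof.* Let $Bx=(A_ix)_{i=1}^N$ and $\bar r_n=(r_n^i)_{i=1}^N$. Put $w_n=x_n-\tau B^*\bar r_n-x_{n+1}$ and $\nu_n=(w_n,\tau\bar r_n)$. Then $x_{n+1}=x_n-\mathbf A^*\nu_n$. For both versions of the method, (2.1) gives
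$$0\le\sup_{v\in\mathbf Q}\langle\nu_n,v-\mathbf Az\rangle\le\sigma_n:=\langle w_n,x_{n+1}-z\rangle+\tau\langle\bar r_n,Bx_n-\bar r_n-Bz\rangle.$$
Expanding the squares, we find a constant $\kappa>0$ such that
$$\delta_n=2\sigma_n+\|w_n\|^2+2\tau\|\bar r_n\|^2-\tau^2\|B^*\bar r_n\|^2\ge2\sigma_n+\kappa\|\nu_n\|^2.$$
In particular, $\{x_n\}$ is bounded and $\nu_n\to0$.

Since $x_{n+1}\in Q_n^0$, we have $\|r_n^0\|\le\|x_n-x_{n+1}\|\le\|\mathbf A\|\|\nu_n\|$. Also $\|\bar r_n\|\le\|\nu_n\|/\tau$. By (2.4), $d(\mathbf Ax_n,\mathbf Q)$ is at most a constant times $\|\nu_n\|$. Thus (3.6) holds. Lemma 3.3 gives norm convergence, and the limit lies in $\Omega$ because $\nu_n\to0$. □

The second method is that of cyclic projections. For closed subspaces, the convergence statement below is the von Neumann–Halperin theorem [14]. For arbitrary closed convex sets it is false [15].

**Corollary 5.2.** *Let $C_1,\dots,C_N$ be subsets of a Hilbert space that are balanced at a common point $z$. Then $x_{n+1}=P_{C_N}\cdots P_{C_1}x_n$ converges in norm to a point of $\bigcap_iC_i$.*

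*This applies to any convex polynomial sets with nonempty intersection. If they are defined by a total of $s$ continuous convex polynomials of degree at most $d$, then (1.4) holds for every $z\in\bigcap_iC_i$, with $K$ depending only on $N$, $s$ and $d$.*

*Proof.* Let $Lx=(x,\dots,x)$ and $Q=\prod_iC_i$. Put $y_n^0=x_n$, $y_n^i=P_{C_i}y_n^{i-1}$ and $\nu_n^i=y_n^{i-1}-y_n^i$. Then $x_{n+1}=x_n-L^*\nu_n$. By (2.1),
$$\sigma_n:=\sup_{v\in Q}\langle\nu_n,v-Lz\rangle=\sum_i\langle\nu_n^i,y_n^i-z\rangle,\qquad\delta_n=\|\nu_n\|^2+2\sigma_n.$$
Moreover, $d(x_n,C_i)\le\|x_n-y_n^i\|\le\sqrt N\|\nu_n\|$, so $d(Lx_n,Q)\le N\|\nu_n\|$. Hence (3.6) holds with $M=N$, and Lemma 3.3 applies. Since $\nu_n\to0$, the limit belongs to every $C_i$. □

## References

[1] J.B. Baillon, R.E. Bruck, S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, Houston J. Math. 4 (1978) 1–9.

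[2] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[3] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[4] H.H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004) 715–738.

[5] P.A. Borodin, E. Kopecká, Convergence of remote projections onto convex sets, Pure Appl. Funct. Anal. 8 (2023) 1603–1620.

[6] J.M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24 (2014) 498–527.

[7] R.E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, J. Funct. Anal. 18 (1975) 15–26.

[8] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

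[9] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020) 605–636.

[10] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994) 221–239.

[11] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

[12] S. Gebregiorgis, P. Kumam, K. Sitthithakerngkiet, Relaxed inertial self-adaptive algorithm for the split feasibility problem with multiple output sets and fixed-point problem in the class of demicontractive mappings, Fixed Point Theory Algorithms Sci. Eng. 2024 (2024) 15.

[13] L.G. Gubin, B.T. Polyak, E.V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7 (1967) 1–24.

[14] I. Halperin, The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962) 96–99.

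[15] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35–61.

[16] L.K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, Ann. Statist. 15 (1987) 880–882.

[17] B. Kirchheim, E. Kopecká, S. Müller, Monotone curves, Math. Ann. 351 (2011) 81–93.

[18] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020) 2335–2353.

[19] M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, Appl. Anal. 59 (1995) 109–120.

[20] G.H. Taddele, P. Kumam, P. Sunthrayuth, A.G. Gebrie, Self-adaptive algorithms for solving split feasibility problem with multiple output sets, Numer. Algor. 92 (2023) 1335–1366.

[21] F. Wang, The split feasibility problem with multiple output sets for demicontractive mappings, J. Optim. Theory Appl. 195 (2022) 837–853.

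[22] L. Xue, H. Cui, On the relaxed projection method for the SFPMOS, J. Nonlinear Funct. Anal. 2023 (2023) 26.

[23] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004) 1261–1266.

[24] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, J. Comput. System Sci. 43 (1991) 441–466.
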